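# Inferring Approximate Functional Dependencies over Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the exponential growth rate of the number of random tuples needed to infer functional dependencies when each of $N$ attributes takes $q$ values, for fixed $q$. As in the framework of Akutsu and Takasu, the output must contain every valid dependency and must hold after a fraction $\varepsilon$ of the tuples is deleted. For fixed $\varepsilon\le 1/10$ and failure probability $\delta\le 1/3$, the worst case over all relations is shown to be $\theta_q^{N+o(N)}$, where $\theta_2=3/2^{2/3}\approx1.890$, $\theta_3\approx2.285$, $\theta_4\approx2.598$ and $\theta_q=\sqrt q+1+O(q^{-1/2})$. The lower bound holds for every algorithm, and the simplest algorithm attains the rate. For Boolean attributes, the rate is also determined for relations of $\nu^N$ tuples, $1<\nu<2$, and it is not monotone in $\nu$. Under arbitrary distributions, the base $\theta_q$ is replaced by $\max\{2,\theta_q\}$.

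## 1 Introduction

Dependencies in a large table are often computed from a random sample of its rows. Some of them then fail in the full table. A natural measure of the damage is the fraction of rows that must be deleted before all the inferred dependencies hold together.

Akutsu and Takasu [1] studied this measure. For a relation with $n$ tuples and $N$ attributes, they showed that

$$O\left(\sqrt{\frac{N2^N\ln(N2^N/\delta)}{\varepsilon}\,n}\right)$$

examples give error at most $\varepsilon$ with probability at least $1-\delta$. Their lower bound, $\Omega(\sqrt{(1-\delta)n/\varepsilon})$, concerns one algorithm and one dependency. They remarked that the upper bound is not optimal and suggested exploiting the relations among dependencies.

This paper treats attributes with a fixed number $q$ of values, such as flags and categories. For Boolean attributes, $n\le 2^N$, so the bound above is no better than reading the whole relation. For general $q$, the two bounds place the worst case between roughly $q^{N/2}$ and $(2q)^{N/2}$. We show that neither is the right rate. Define

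$$\theta_2=\frac{3}{2^{2/3}},\qquad \theta_q=\min_{\lambda\ge1}\sqrt{\Big(\lambda+\frac1\lambda+q-2\Big)\Big(1+\frac1\lambda\Big)}\quad(q\ge3).$$

For fixed $q$, $\varepsilon\le1/10$ and $\delta\le1/3$, we prove the following.

- The sample complexity, maximized over $n$, is $\theta_q^{N+o(N)}$. The upper and lower bounds differ by a factor $e^{O(\sqrt N)}$ (Theorem 4).
- For Boolean relations with $n=\lfloor\nu^N\rfloor$ tuples, the base of the sample complexity equals $\nu$ up to $\nu=\theta_2$. It then *decreases* to $\sqrt2$ as $\nu$ approaches 2. For $q\ge3$, we determine the corresponding curve up to the size at which the worst case occurs (Theorem 5).
- Under arbitrary distributions the sample complexity is $\max\{2,\theta_q\}^{N+o(N)}$. Thus uniformity gives an exponential saving in the worst case exactly when $q=2$ (Theorem 6).

Several studies treat related sampling problems. Akutsu and Takasu [2] considered arbitrary distributions. Kivinen and Mannila [11] bounded sample sizes for several error measures of an individual dependency. Hildebrant et al. [10] studied keys, with an error that counts pairs, and Tran [15] studied the recovery of reducts from samples. To our knowledge, the growth rate for the joint deletion error over a bounded domain has not been determined before.

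Our tools come from additive combinatorics. Kleinberg [12] showed that $3/2^{2/3}$ is the growth rate of tri-colored sum-free sets in $\mathbb F_2^N$. Our construction is an unbalanced, $q$-valued version of the hashing method of Coppersmith and Winograd [4], as used in [9, 12]. Our rank lemma follows the polynomial method [5, 7], with nilpotent elements in place of polynomials as in Petrov [14]. Ellenberg [6] used spaces of low-rank matrices to cover sumsets, through a theorem of Meshulam [13], and Lemma 2 is in the same spirit. Deleting points of high degree and then subsampling is an idea of Fox and Lovász [8]. The new steps are a rank bound for patterns of disagreement over any domain, its conversion into sampling guarantees, and a matching construction that defeats every learner.

Section 2 fixes the framework, and Section 3 describes the algorithm and the rank lemma. Section 4 proves upper and lower bounds for a given $n$. Section 5 derives the growth rates. Section 6 treats arbitrary distributions, and Section 7 lists the remaining questions.

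## 2 The Learning Framework

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and let $[N]=\{1,\dots,N\}$. Constants in $O(\cdot)$ may depend on $q$. A relation is a set $T\subseteq\Sigma^N$ with attributes $A_1,\dots,A_N$, and $n=|T|$. A dependency $A_{i_1}\cdots A_{i_p}\to A_j$ is *violated* by two tuples that agree on its left side and differ on $A_j$. Let $FD(T)$ be the set of dependencies violated by no pair in $T$.

**[Definition 1]** ([1]) The *error* $\varepsilon(T,FS)$ of a set $FS$ of dependencies is the minimum of $|V|/n$ over all $V\subseteq T$ with $FS\subseteq FD(T-V)$.

**[Definition 2]** A *learner* is a possibly randomized algorithm that receives $q,N,n,\varepsilon,\delta$ and a uniformly random $m$-element subset $S$ of $T$. It *succeeds* if its output $FS$ satisfies

$$FD(T)\subseteq FS\quad\text{and}\quad\varepsilon(T,FS)\le\varepsilon .$$

Let $m_q(N,n,\varepsilon,\delta)$ be the least $m$ for which some learner succeeds with probability at least $1-\delta$ on every $T$ of size $n$. Let $m_q(N,\varepsilon,\delta)=\max_n m_q(N,n,\varepsilon,\delta)$.

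These are the two requirements of Theorem 3 in [1]. Clearly $m_q(N,n,\varepsilon,\delta)\le n$.

In the case of an *arbitrary distribution*, the examples are drawn independently from an unknown distribution $\mu$ with support $T$, and $\mu(V)$ replaces $|V|/n$. Let $m^*_q(N,\varepsilon,\delta)$ be the sample complexity over all such $\mu$.

## 3 An Algorithm and a Rank Lemma

### 3.1 Patterns

All our upper bounds concern Algorithm A2 of [1], which outputs $FD(S)$. This output always contains $FD(T)$, and it can only shrink when $S$ grows.

**[Definition 3]** For tuples $x,y$, let $\mathrm{dif}(x,y)=\{i: x_i\ne y_i\}$. If $x\neq y$, this set is the *pattern* of the pair.

Whether a pair violates a dependency depends only on its pattern. Hence we have the following.

> (∗) If every pattern that occurs in $T-V$ also occurs in $S$, then $FD(S)\subseteq FD(T-V)$.

**[Definition 4]** The *level* $\mathrm{lev}(x)$ of a tuple is its number of zeros minus its number of ones. Let

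$$L_d=|\{x\in\Sigma^N:\mathrm{lev}(x)\ge d\}|,\qquad W_d=\sum_{0\le i\le d}\binom Ni .$$

By symmetry, $L_d$ also counts the tuples of level at most $-d$. In particular $L_0\ge q^N/2$. Also $L_{N+1}=0$.

### 3.2 The Rank Lemma

For $D\subseteq[N]$, let $B_D$ be the $\Sigma^N\times\Sigma^N$ matrix whose $(x,y)$ entry is 1 if $\mathrm{dif}(x,y)=D$ and 0 otherwise. We write $B[X,Y]$ for the submatrix of $B$ with rows $X$ and columns $Y$.

**[Lemma 1]** Let $\mathbb F$ be a field whose characteristic divides $q$, and let $0\le d\le N$. Let $Z$ be a family of patterns, and let $B$ be an $\mathbb F$-linear combination of the $B_D$ with $D\in Z$. There is $Z_0\subseteq Z$ with $|Z_0|\le W_d$ such that, for all $X,Y\subseteq\Sigma^N$,

$$\operatorname{rank}B[X,Y]\le 2L_{d+1}+\sum_{D\in Z_0}\operatorname{rank}B_D[X,Y].$$

(Proof) Let $I$ and $J$ be the $q\times q$ identity and all-ones matrices. Let $J_D$ be the Kronecker product with $J$ in the positions of $D$ and $I$ in the other positions. Since $J_D=\sum_{D'\subseteq D}B_{D'}$, the matrices $J_D$ span the same space $\mathcal A$ as the matrices $B_D$, where $D$ ranges over all subsets of $[N]$. Let $\mathcal L$ be the span of the $J_D$ with $|D|>d$. Then $\dim\mathcal A/\mathcal L\le W_d$.

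The matrix $J$ has rank one, and $J^2=qJ=0$. Hence $J=UEU^{-1}$ for some invertible $U$, where $E$ has a single nonzero entry, a 1 in row 0 and column 1. Conjugation by $U^{\otimes N}$ turns every $J_D$ into the product $E_D$ obtained by replacing $J$ with $E$.

If $E_D(x,y)\neq0$, then $x$ is 0 on $D$, $y$ is 1 on $D$, and they agree elsewhere. Thus $\mathrm{lev}(x)-\mathrm{lev}(y)=2|D|$. When $|D|>d$, this forces $\mathrm{lev}(x)\ge d+1$ or $\mathrm{lev}(y)\le-d-1$. So the nonzero entries of all these $E_D$ lie in one fixed set of $L_{d+1}$ rows and $L_{d+1}$ columns. Every member of $\mathcal L$ therefore has rank at most $2L_{d+1}$.

Choose $Z_0\subseteq Z$ so that the $B_D$ with $D\in Z_0$ form a basis, modulo $\mathcal L$, of the span of $\{B_D:D\in Z\}$. Then $B$ is a member of $\mathcal L$ plus a combination of these matrices. The lemma follows from subadditivity of rank. □

## 4 The Number of Examples for a Relation of Given Size

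### 4.1 Upper Bound for Boolean Attributes

The next lemma shows that all the rare patterns can be removed by deleting few tuples.

**[Lemma 2]** Let $T\subseteq\{0,1\}^N$, $0\le d\le N$ and $K>0$. Let $Z$ be the family of patterns that occur in at most $K$ unordered pairs of $T$. There is $V\subseteq T$ with $|V|\le2L_{d+1}+2KW_d$ such that no pattern of $Z$ occurs in $T-V$.

(Proof) A Boolean tuple and a pattern determine the other tuple of the pair. Hence pairs with the same pattern are disjoint.

List $Z$ as $D_1,\dots,D_h$. For $j=1,\dots,h$ in turn, select all pairs of $T$ with pattern $D_j$ that are disjoint from the pairs selected earlier. Let $k_j$ be their number. The union $V$ of the selected pairs meets every pair whose pattern is in $Z$.

Let $B=\sum_j\xi_jB_{D_j}$ over the field of rational functions $\mathbb F_2(\xi_1,\dots,\xi_h)$. In the expansion of $\det B[V,V]$, the permutation that swaps every selected pair contributes $\prod_j\xi_j^{2k_j}$.

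No other permutation contributes this monomial. Indeed, exactly $2k_1$ entries equal $\xi_1$, so such a permutation uses all of them. In the remaining rows and columns exactly $2k_2$ entries equal $\xi_2$, so it uses all of these, and so on.

Thus $B[V,V]$ has rank $|V|$. Each $B_{D_j}[V,V]$ has at most $2K$ nonzero entries, and Lemma 1 gives the bound. □

**[Theorem 1]** If $q=2$, $0\le d\le N$ and $4L_{d+1}\le\varepsilon n$, then

$$m_2(N,n,\varepsilon,\delta)\le\left\lceil4\sqrt{\frac{W_d\ln(2^{N+1}/\delta)}{\varepsilon}\,n}\right\rceil .$$

(Proof) Apply Lemma 2 with $K=\varepsilon n/(4W_d)$, so that $|V|\le\varepsilon n$. By (∗), it suffices that $S$ contains every pattern outside $Z$. Let $f(j)$ be the probability that a random $j$-element subset misses such a pattern. The function $f$ is nonincreasing.

Put $p=\sqrt{\ln(2^{N+1}/\delta)/K}$. The claimed bound is $m=\lceil2pn\rceil$, and we may assume $m<n$. Form $S'$ by taking each tuple independently with probability $p$. A pattern outside $Z$ has more than $K$ disjoint pairs, so $S'$ misses it with probability at most $e^{-p^2K}=\delta/2^{N+1}$. By the union bound and Markov's inequality,

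$$\delta/2\ge\mathbb E f(|S'|)\ge f(m)\Pr[\,|S'|\le m\,]\ge f(m)/2 .\qquad\square$$

### 4.2 Upper Bound for General Domains

When $q\ge3$, pairs with the same pattern need not be disjoint, and a different argument is needed. It works for any distribution $\mu$ with support $T$.

For a graph $G$ with vertices in $T$, the *degree* $\deg(x)$ is the $\mu$-measure of the set of neighbors of $x$. Let $e(G)=\sum_x\mu(x)\deg(x)$. This is the probability that two independent examples are adjacent. Let $G_D$ be the graph of the pairs of $T$ with pattern $D$, and put

$$\Phi=\max_{0\le d\le N}\sqrt{\min\{n,L_d\}\,W_d}.$$

**[Lemma 3]** Let $s\geq 1$ be an integer, and let $H$ be the set of vertices of $G$ with degree at least $1/s$. If $\mu(H)\ge1/s$ or $e(G-H)\ge1/s^2$, then $2s$ independent examples contain an edge of $G$ with probability at least $1/4$.

(Proof) Call the examples $x_1,\dots,x_s,y_1,\dots,y_s$. In the first case, some $x_i$ lies in $H$ with probability at least $1-1/e$. Given this, some $y_j$ is adjacent to it with probability at least $1-1/e$. The product exceeds $1/4$.

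In the second case, let $Y$ count the index pairs $(i,j)$ for which $x_iy_j$ is an edge of $G-H$. Then $u=\mathbb EY\ge1$. All degrees in $G-H$ are below $1/s$. Separating index pairs that are disjoint, are equal, or share one index gives $\mathbb EY^2\le u^2+u+2u$. Hence $\Pr[Y>0]\ge u^2/(u^2+3u)\ge1/4$. □

**[Lemma 4]** Let $M\ge s\ge1$ be integers, let $T'\subseteq T$, and let $Z$ be a family of patterns with $e(G_D[T'])\le1/s^2$ for all $D\in Z$. Let $G=\bigcup_{D\in Z}G_D[T']$. If every degree in $G$ is at most $1/(4M)$, then $e(G)\le16\Phi/(sM)$.

(Proof) Put $u=M^2e(G)$, and draw $x_1,\dots,x_M,y_1,\dots,y_M$ independently from $\mu$. Call $(i,j)$ *isolated* if $x_iy_j$ is an edge of $G$ and no other index pair $(i,j')$ or $(i',j)$ gives an edge. Given that $x_iy_j$ is an edge, $(i,j)$ is isolated with probability at least $1-2M/(4M)=1/2$. So the number $k$ of isolated pairs satisfies $\mathbb Ek\ge u/2$.

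The isolated pairs have distinct tuples $x_i$ and distinct tuples $y_j$. Thus $k\le n$, and hence $u\le2n$. On these rows and columns, $\sum_{D\in Z}B_D$ is an identity matrix. On the same rows and columns, $B_D$ has rank $k_D$ for $D\in Z$, where $k_D$ is the number of isolated pairs with pattern $D$.

Put $Q=\sum_{D\in Z}k_D(k_D-1)$. Since $k_D\le1+\sqrt{k_D(k_D-1)}$, Lemma 1 and the Cauchy–Schwarz inequality give, for every $d$,

$$k\le2L_{d+1}+W_d+\sqrt{W_dQ}.$$

Two distinct isolated pairs use four independent examples. Therefore

$$\mathbb EQ\le\sum_{D\in Z}\big(M^2e(G_D[T'])\big)^2\le uM^2/s^2 .$$

Taking expectations and using Jensen's inequality, we obtain

$$\frac u2\le2L_{d+1}+W_d+\frac Ms\sqrt{W_du}\le2L_{d+1}+\frac u4+\frac{2W_dM^2}{s^2}.$$

Let $d\ge0$ be least with $16L_{d+1}\le u$. The last inequality then gives $u\le16W_dM^2/s^2$.

We also have $u\le16L_d$. For $d\ge1$ this follows from minimality, and for $d=0$ it follows from $u\le2n\le4L_0$. Hence $u\le16\min\{n,L_d\}$. Multiplying the two bounds gives $u\le16\Phi M/s$. □

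**[Theorem 2]** For every $q$ and every distribution $\mu$ with support of size $n$, Algorithm A2 succeeds with probability at least $1-\delta$ from

$$O\left(\frac{(N+\ln\frac1\delta)(2^N+N\Phi)}{\varepsilon}\right)$$

independent examples. The same bound holds for $m_q(N,n,\varepsilon,\delta)$.

(Proof) Put $R=\lceil\log_2n\rceil=O(N)$ and $s=\lceil(6\cdot2^N+128R\Phi)/\varepsilon\rceil$. Let $Z$ be the family of patterns $D$ for which $G_D$ satisfies neither condition of Lemma 3.

Draw $\lceil4(N+\ln\frac1\delta)\rceil$ blocks of $2s$ examples. By Lemma 3, a pattern outside $Z$ is missed with probability at most $e^{-N}\delta$. So with probability at least $1-\delta$, none is missed. By (∗), it remains to remove all edges of $G=\bigcup_{D\in Z}G_D$ by deleting measure at most $\varepsilon$. In the steps below, degrees refer to the tuples not yet deleted.

1. For each $D\in Z$, delete the set $H$ that Lemma 3 assigns to $G_D$. This costs at most $2^N/s$. From now on, $e(G_D)\le1/s^2$ for $D\in Z$, and so $e(G)\le2^N/s^2$.
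2. Delete the tuples whose degree in $G$ exceeds $1/(4s)$. By Markov's inequality, this costs at most $4\cdot2^N/s$.
3. For $M=s,2s,\dots,2^{R-1}s$ in turn, delete the tuples whose degree exceeds $1/(8M)$. Before this round all degrees are at most $1/(4M)$. By Lemma 4, the round costs at most $8M\cdot16\Phi/(sM)=128\Phi/s$.
4. All degrees are now at most $1/(4ns)$. So every tuple that still has a neighbor has measure at most $1/(4ns)$. Delete these tuples, at cost at most $1/(4s)$.

The total cost is at most $\varepsilon$, which proves the first statement.

For the second statement, let $\mu$ be uniform. The set of $m$ independent examples can be extended at random to a uniformly random subset of size $\min\{m,n\}$. This extension cannot increase the error. □

### 4.3 Lower Bound of the Number of Examples

The lower bound uses many pairs whose patterns cannot be observed anywhere else in the relation.

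**[Definition 5]** A *separated system* is a list of pairs $(x_i,y_i)$, $1\le i\le k$, in $\Sigma^r$, with patterns $D_i$, such that

$$\mathrm{dif}(x_i,y_j)\subseteq D_l\ \Longrightarrow\ i=j\text{ and }D_i=D_l .$$

Its *multiplicity* is the largest number of pairs that share a pattern.

The definition implies that the $x_i$ are distinct and that the $y_i$ are distinct.

**[Lemma 5]** Suppose that $\Sigma^r$ contains a separated system of $k$ pairs with multiplicity at most $\kappa$. If $4\varepsilon n<k\le n/2$, $n\le q^{r+1}$ and $\delta\le1/3$, then

$$m_q(r+3,n,\varepsilon,\delta)>n/\sqrt{8\kappa}.$$

(Proof) Choose independent fair bits $a_i$ for the pairs and $c_D$ for the patterns of the system. Let $T$ consist of the $2k$ tuples

$$(x_i,\ a_i,\ 0,\ 0),\qquad(y_i,\ a_i\oplus c_{D_i},\ 0,\ 1)\qquad(1\le i\le k)$$

and $n-2k$ fixed tuples whose last two values are $1,0$. For each pattern $D$ of the system, consider the dependency

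$$F_D:\quad\{A_j:j\in[r]-D\}\cup\{A_{r+1},A_{r+2}\}\to A_{r+3}.$$

A pair violating $F_D$ must consist of an $x_i$-tuple and a $y_j$-tuple with $\mathrm{dif}(x_i,y_j)\subseteq D$. Hence $i=j$ and $D_i=D$. So $F_D$ holds if $c_D=1$. If $c_D=0$, it is violated by every pair of the system with pattern $D$.

Number the tuples of $T$ in a fixed way. The sampled positions are then independent of the bits. Call $D$ *exposed* if both tuples of some pair of the system with pattern $D$ are sampled. If $m\le n/\sqrt{8\kappa}$, this has probability at most $\kappa m^2/n^2\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $k/2$ pairs have unexposed patterns.

Condition on the sample and on the learner's random choices. For a pair with an unexposed pattern $D$, the sample shows at most one of $a_i$ and $a_i\oplus c_D$. So the bits $c_D$ of the unexposed patterns are still independent and fair.

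Say that the learner *errs* on $D$ if it outputs $F_D$ when $c_D=0$, or omits $F_D$ when $c_D=1$. Flipping all the unexposed bits exchanges errors and non-errors on the unexposed patterns. Hence, with conditional probability at least $1/2$, the patterns on which the learner errs account for at least half of the pairs with unexposed patterns.

Thus, with probability at least $3/8$, these patterns account for at least $k/4>\varepsilon n$ pairs. In that event, either a valid dependency is omitted, or more than $\varepsilon n$ disjoint pairs violate the output. So for some fixed $T$ the learner fails with probability at least $3/8>\delta$. □

To construct separated systems, we use Behrend's theorem [3] in the following form. There is an absolute constant $C_0$ such that, for every odd prime $P$, some $\Lambda\subseteq\mathbb Z_P$ of size at least $Pe^{-C_0\sqrt{\ln P}}$ has no solutions of $a+a'=2a''$ other than $a=a'=a''$.

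**[Lemma 6]** There is an absolute constant $C$ for which the following holds with $\gamma=e^{-C\sqrt r}$. Let $b\ge0$ and $d\ge1$, and let $X$ be the set of tuples in $\Sigma^r$ with exactly $b+d$ zeros and $b$ ones. For every positive integer $k\le\gamma|X|$, there is a separated system of $k$ pairs with multiplicity at most

$$2+\frac{k}{\gamma\binom rd}.$$

(Proof) Let $Y$ be the set of tuples with exactly $b$ zeros and $b+d$ ones. An *arc* is a pair $(x,y)\in X\times Y$ in which $y$ is obtained from $x$ by changing $d$ zeros to ones. Every member of $X$ or $Y$ lies in $\Delta=\binom{b+d}d$ arcs. By symmetry, every $d$-element set is the pattern of $|X|\Delta/\binom rd$ arcs.

Take a prime $P$ with $4\Delta\le P\le8\Delta$, and take $\Lambda$ as above. Since $P\le2^{r+3}$, we can choose $C$ so that $|\Lambda|/P\ge32\gamma$.

Choose $u$, $v$ and $\rho_{i,a}$ ($i\in[r]$, $a\in\Sigma-\{0\}$) independently and uniformly from $\mathbb Z_P$, and put $\rho_{i,0}=0$. For a tuple $t$ and a set $D$, write $\rho(t)=\sum_i\rho_{i,t[A_i]}$ and $\rho(D)=\sum_{i\in D}\rho_{i,1}$. Define

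$$f(x)=2u+2\rho(x),\qquad g(D)=2v+2\rho(D),\qquad h(y)=u+v+\rho(y).$$

An arc $(x,y)$ with pattern $D$ satisfies $f(x)+g(D)=2h(y)$. It *survives* if all three values lie in $\Lambda$. This happens exactly when $f(x)=g(D)\in\Lambda$, and then the three values are equal. Because of $u$ and $v$, survival has probability $|\Lambda|/P^2$ and is independent of the $\rho_{i,a}$.

Condition on the survival of one arc $(x,y)$ with pattern $D$. Another arc through $x$ or $y$ has a pattern $D'\ne D$, and it can survive only if $\rho(D')=\rho(D)$. Another arc with pattern $D$ starts at some $x'\ne x$, and it can survive only if $\rho(x')=\rho(x)$. Each of these events has probability $1/P$. Consequently:

- With probability at most $2\Delta/P\le1/2$, another surviving arc passes through $x$ or $y$.
- With probability at most $1/4$, more than $|X|/\binom rd$ other surviving arcs have pattern $D$. This is Markov's inequality.

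Call a surviving arc *good* if neither event occurs. The expected number of good arcs is at least $|X|\Delta|\Lambda|/(4P^2)\ge\gamma|X|$. Fix a choice with $k_0\ge\gamma|X|$ good arcs $(x_i,y_i)$, and let $D_i$ be their patterns.

These arcs form a separated system. To see this, suppose $\mathrm{dif}(x_i,y_j)\subseteq D_l$. We have $\mathrm{lev}(x_i)-\mathrm{lev}(y_j)=2d$. Each of the at most $d$ differing attributes contributes at most 2 to this difference, with equality only if it is 0 in $x_i$ and 1 in $y_j$. So $(x_i,y_j)$ is an arc with pattern $D_l$. It survives, since $f(x_i),g(D_l),h(y_j)\in\Lambda$. Goodness now forces $i=j$, and so $D_i=D_l$.

Finally, from each pattern with $k_D$ good arcs keep $\lceil k_Dk/k_0\rceil$ of them, and discard any excess over $k$ arcs in total. The multiplicity is at most

$$1+\left(1+\frac{|X|}{\binom rd}\right)\frac k{k_0}\le2+\frac{k}{\gamma\binom rd}.\qquad\square$$

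To state the resulting bound, put $z(\lambda)=\lambda+1/\lambda+q-2$. For $0\le\alpha\le1/2$, define

$$\ell(\alpha)=\min_{\lambda\ge1}z(\lambda)\lambda^{-\alpha},\qquad w(\alpha)=\inf_{\lambda\ge1}\Big(1+\frac1\lambda\Big)\lambda^{\alpha}=\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}.$$

Both expressions are convex in $\ln\lambda$ after taking logarithms. Their optima are given respectively by

$$\frac{\lambda-1/\lambda}{z(\lambda)}=\alpha\qquad\text{and}\qquad\frac1{1+\lambda}=\alpha.\tag{1}$$

**[Theorem 3]** Fix $q$ and $\alpha\in(0,1/2]$. There is a constant $c>0$ such that the following holds for all large $N$, with $\eta=e^{-c\sqrt N}$. If $\varepsilon\le1/10$, $\delta\le1/3$, $n\le q^{N-2}$ and $1\le\varepsilon n\le\eta\,\ell(\alpha)^N$, then

$$m_q(N,n,\varepsilon,\delta)\ge\frac19\min\left\{n,\ \sqrt{\frac{\eta\,w(\alpha)^N}{\varepsilon}\,n}\right\}.$$

(Proof) Put $r=N-3$, and let $\lambda$ attain $\ell(\alpha)$. Consider the distribution on $\Sigma$ with $\pi_0=\lambda/z(\lambda)$, $\pi_1=1/(\lambda z(\lambda))$ and $\pi_a=1/z(\lambda)$ for $a\ge2$. By (1), $\pi_0-\pi_1=\alpha$. So its entropy is $\ln z(\lambda)-\alpha\ln\lambda=\ln\ell(\alpha)$.

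Choose integers $r_a=\pi_ar+O(1)$ with sum $r$, and put $b=r_1$ and $d=r_0-r_1$. The set $X$ of Lemma 6 contains all tuples with these symbol counts. By Stirling's formula,

$$|X|\ge\ell(\alpha)^NN^{-O(1)},\qquad\binom rd\ge w(\alpha)^NN^{-O(1)}.$$

Choose $c$ so that $\gamma|X|\ge5\eta\,\ell(\alpha)^N$ and $\gamma\binom rd\ge\eta\,w(\alpha)^N$.

Let $k=\lfloor4\varepsilon n\rfloor+1$. Then $k\le5\varepsilon n\le\min\{n/2,\gamma|X|\}$. Lemma 6 gives a separated system with multiplicity $\kappa$ satisfying

$$8\kappa\le16+\frac{40\varepsilon n}{\eta\,w(\alpha)^N}\le81\max\left\{1,\frac{\varepsilon n}{\eta\,w(\alpha)^N}\right\}.$$

Lemma 5 completes the proof. □

## 5 The Growth Rate of the Sample Complexity

We now show that the bounds of Section 4 meet. For every $\lambda\ge1$, comparison with $\sum_x\lambda^{\mathrm{lev}(x)}$ and $\sum_i\binom Ni\lambda^{-i}$ gives

$$L_d\le z(\lambda)^N\lambda^{-d},\qquad W_d\le(1+1/\lambda)^N\lambda^d.\tag{2}$$

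In particular, $L_d\le\ell(\alpha)^N$ for $d\ge\alpha N$, and $W_d\le w(\alpha)^N$ for $d\le\alpha N$. The function $\ell$ is continuous and strictly decreasing, with $\ell(0)=q$. Both $\ln\ell$ and $\ln w$ are concave, being infima of affine functions.

Put $\alpha_2=1/3$. For $q\ge3$, put $\alpha_q=1/(1+\lambda_q)$, where $\lambda_q$ attains the minimum that defines $\theta_q$. Let $\nu_q=\ell(\alpha_q)$.

**[Lemma 7]** For every $q$, we have $\theta_q^2=\nu_q\,w(\alpha_q)$ and $\theta_q\le\nu_q$. For $q\ge3$, we also have $\theta_q>2$ and $\ell(1/2)\ge2$, and the product $\ell w$ is nonincreasing on $[\alpha_q,1/2]$.

(Proof) For $q=2$, (1) gives $\ell(\alpha)=w((1-\alpha)/2)$. So $\ell(1/3)=w(1/3)=\theta_2$.

Let $q\ge3$. The derivative of $\ln(z(\lambda)(1+1/\lambda))$ with respect to $\ln\lambda$ is

$$\frac{\lambda-1/\lambda}{z(\lambda)}-\frac1{1+\lambda}.$$

It is negative at $\lambda=1$, so it vanishes at $\lambda_q>1$. Thus $\lambda_q$ satisfies both equations in (1) with $\alpha=\alpha_q$, and $\ell(\alpha_q)w(\alpha_q)=\theta_q^2$. Using $\lambda_q$ in both definitions shows that $\ell(\alpha)w(\alpha)\le\theta_q^2$ for every $\alpha$. Concavity then gives the monotonicity.

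Next,

$$z(\lambda)(1+1/\lambda)=q-1+\lambda+\frac{q-1}\lambda+\frac1{\lambda^2}\ge q-1+2\sqrt{q-1}>4 .$$

Hence $\theta_q>2\ge w(\alpha_q)$, and so $\nu_q\ge\theta_q$. Finally, $z(\lambda)\lambda^{-1/2}\ge\lambda^{1/2}+\lambda^{-1/2}\ge2$. □

Taking $\lambda=\sqrt{q-1}$ in the last display also shows that $\theta_q=\sqrt q+1+O(q^{-1/2})$.

**[Theorem 4]** Fix $q\ge2$. For all large $N$, all $\delta\le1/3$, and all $\varepsilon$ with $(\nu_q/q)^N\le\varepsilon\le1/10$,

$$e^{-O(\sqrt N)}\,\frac{\theta_q^N}{\varepsilon}\ \le\ m_q(N,\varepsilon,\delta)\ \le\ O\Big(N\big(N+\ln\tfrac1\delta\big)\Big)\frac{\theta_q^N}{\varepsilon}.$$

The upper bound holds for all $\varepsilon,\delta\in(0,1)$ and is attained by Algorithm A2.

(Proof) For the lower bound, apply Theorem 3 with $\alpha=\alpha_q$ and $n=\lfloor\eta\nu_q^N/\varepsilon\rfloor$. For large $N$, we have $\varepsilon n\geq1$ and $n\le\eta q^N\le q^{N-2}$. By Lemma 7, the resulting bound is $\Omega(\eta\,\theta_q^N/\varepsilon)$.

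For the upper bound with $q\ge3$, use $\lambda_q$ in both parts of (2). This gives $\Phi\le\theta_q^N$. Since $\theta_q>2$, Theorem 2 gives the claim.

Now let $q=2$. If $\varepsilon n\le4\theta_2^N$, reading all of $T$ suffices. Otherwise, let $d\ge0$ be least with $4L_{d+1}\le\varepsilon n$. Then $\varepsilon n\le4L_d$, by minimality if $d\ge1$ and by $n\le2L_0$ if $d=0$. Use (2) with $\lambda=\sqrt2$ for $L_d$ and with $\lambda=2$ for $W_d$. This gives

$$L_d^2W_d\le(27/4)^N=\theta_2^{3N}.$$

Hence $\varepsilon nW_d\le16\theta_2^{3N}/(\varepsilon n)\le4\theta_2^{2N}$. By Theorem 1, $\big\lceil8\theta_2^N\sqrt{\ln(2^{N+1}/\delta)}/\varepsilon\big\rceil$ examples suffice. □

Table 1 compares $\theta_q$ with the bounds of [1] evaluated at $n=q^N$.

Table 1: Comparison of the Growth Rates

| $q$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| lower bound of [1], $\sqrt q$ | 1.414 | 1.732 | 2 | 2.828 | 4 |
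| exact rate, $\theta_q$ | **1.890** | **2.285** | **2.598** | **3.525** | **4.776** |
| upper bound of [1], $\sqrt{2q}$ | 2 | 2.449 | 2.828 | 4 | 5.657 |

(bases of the $N$th power)

Next, we describe the dependence on $n$. For $1<\nu<q$, let $\beta(\nu)$ be the largest $\alpha\in[0,1/2]$ with $\ell(\alpha)\ge\nu$, and define

$$\sigma_q(\nu)=\min\left\{\nu,\ \sqrt{\nu\,w(\beta(\nu))}\right\}.$$

**[Theorem 5]** Fix $q$, $\varepsilon\le1/10$, $\delta\le1/3$ and $\nu\in(1,q)$, and let $n=\lfloor\nu^N\rfloor$. Then

$$m_q(N,n,\varepsilon,\delta)\ge\sigma_q(\nu)^{N-o(N)}.$$

If $q=2$, or if $q\ge3$ and $\nu\le\nu_q$, then $m_q(N,n,\varepsilon,\delta)=\sigma_q(\nu)^{N+o(N)}$.

(Proof) Write $\beta=\beta(\nu)$, which is positive. For $0<\alpha<\beta$ we have $\ell(\alpha)>\nu$, so Theorem 3 applies for large $N$. Letting $\alpha$ tend to $\beta$ gives the lower bound.

Since $n$ examples always suffice, it remains to prove an upper bound of $\min\{\nu,\sqrt{\nu w(\beta)}\}^{N+o(N)}$ when the second term is the smaller one.

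Suppose $\beta=1/2$. Then $w(\beta)=2$, and the second term is smaller only if $\nu>2$. In that case both $\Phi$ and $2^N$ are at most $(2\nu)^{N/2}$, and Theorem 2 applies. So we may assume $\beta<1/2$, and hence $\ell(\beta)=\nu$.

Let $q=2$. Take $\alpha\in(\beta,1/2)$ and $d=\lfloor\alpha N\rfloor$. Then $L_{d+1}\le\ell(\alpha)^N=o(n)$ and $W_d\le w(\alpha)^N$. Apply Theorem 1, and let $\alpha$ tend to $\beta$.

Let $q\ge3$ and $\nu\le\nu_q$, so that $\beta\ge\alpha_q$. For $d\le\beta N$, we have $nW_d\le(\nu w(\beta))^N$. For $d>\beta N$, put $\alpha=\min\{d/N,1/2\}$. By (2) and Lemma 7,

$$L_dW_d\le(\ell(\alpha)w(\alpha))^N\le(\nu w(\beta))^N.$$

Lemma 7 also gives $4\le\ell(1/2)w(1/2)\le\nu w(\beta)$. So both $\Phi$ and $2^N$ are at most $(\nu w(\beta))^{N/2}$, and Theorem 2 applies. □

**[Example 1]** Let $q=2$, $\varepsilon\le1/10$ and $\delta\le1/3$. By Theorem 3 with $\alpha=1/3$, for large $N$ every learner needs at least $n/9$ examples whenever $1/\varepsilon\le n\le\theta_2^Ne^{-c\sqrt N}$. In this range, sampling saves at most a constant factor.

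Above $\theta_2$, the curve of Theorem 5 is

$$\nu=w\Big(\frac{1-\alpha}2\Big),\qquad\sigma_2(\nu)=\sqrt{\nu\,w(\alpha)}\qquad(0<\alpha\le1/3).$$

The derivative of $\ln\sigma_2^2$ with respect to $\alpha$ is $\ln\frac{1-\alpha}\alpha-\frac12\ln\frac{1+\alpha}{1-\alpha}$, which is positive in this range. So $\sigma_2$ decreases as $\nu$ grows. For instance, about $1.890^N$ examples are needed for a relation of $1.890^N$ tuples, but about $1.660^N$ suffice for any relation of $1.990^N$ tuples.

## 6 Comparison with Arbitrary Distributions

The upper bounds in [1, 2] differ by a factor of order $\sqrt{N2^N/\varepsilon}$ between the uniform and the arbitrary case. The next theorem shows how much of this difference remains in the worst case over a bounded domain.

**[Theorem 6]** Fix $q\ge2$, $\varepsilon\le1/10$ and $\delta\le1/3$. Then

$$m^*_q(N,\varepsilon,\delta)=\max\{2,\theta_q\}^{N+o(N)}.$$

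(Proof) The upper bound follows from Theorem 2, since $\Phi\le2^N$ for $q=2$ and $\Phi\le\theta_q^N$ for $q\ge3$.

When $n$ is known, $m$ independent uniform examples can be simulated from a uniformly random subset of size $\min\{m,n\}$. Hence $m_q^*(N,\varepsilon,\delta)\ge m_q(N,\varepsilon,\delta)$, and Theorem 4 gives the lower bound for $q\ge3$.

Let $q=2$, $r=N-2$ and $k=\binom r{\lfloor r/2\rfloor}$. Give the all-zero tuple $t_0$ probability $1-5\varepsilon$. For each $D\subseteq[r]$ of size $\lfloor r/2\rfloor$, choose an independent fair bit $c_D$. Give the tuple $t_D=(\mathbf 1_D,c_D,1)$ probability $5\varepsilon/k$, where $\mathbf 1_D$ is the indicator vector of $D$. The dependency

$$F_D:\quad\{A_j:j\in[r]-D\}\cup\{A_{r+1}\}\to A_{r+2}$$

can be violated only by the pair $\{t_0,t_D\}$. It is violated exactly when $c_D=0$.

If $m\le k/(40\varepsilon)$, each $t_D$ is drawn with probability at most $1/8$. So with probability at least $3/4$, at least $k/2$ of these tuples are not drawn, and their bits remain independent and fair. As in Lemma 5, the learner errs on at least $k/4$ sets $D$ with probability at least $3/8$.

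In that event, either it omits a valid dependency, or its error is at least $\min\{1-5\varepsilon,\,5\varepsilon/4\}>\varepsilon$. Hence $m_2^*(N,\varepsilon,\delta)>k/(40\varepsilon)=2^{N-o(N)}$. □

## 7 Conclusion

For a fixed domain size $q$, and for fixed $\varepsilon\le1/10$ and $\delta\le1/3$, inferring approximate functional dependencies takes $\theta_q^{N+o(N)}$ examples in the worst case. The bound of [1] can thus be improved by an exponential factor through linear relations among patterns. No change of algorithm can improve the rate further.

Two questions remain. First, the bounds of Theorem 4 differ by a factor $e^{O(\sqrt N)}$, whose superpolynomial part comes from Behrend's construction. Second, for $q\ge3$ and $\nu_q<\nu<q$, we have shown only that the rate for relations of exactly $\lfloor\nu^N\rfloor$ tuples lies between $\sigma_q(\nu)$ and $\theta_q$.

The upper bounds use only the fact that a violation is determined by the pattern of a pair. They therefore apply unchanged to keys, and to any other constraints that forbid patterns of agreement between two tuples.

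## References

[1] T. Akutsu and A. Takasu. "Inferring approximate functional dependencies from example data". In *AAAI-93 Workshop on Knowledge Discovery in Databases*, Technical Report WS-93-02, 1993.

[2] T. Akutsu and A. Takasu. "On PAC learnability of functional dependencies". *New Generation Computing*, Vol. 12, pp. 359–374, 1994.

[3] F. A. Behrend. "On sets of integers which contain no three terms in arithmetical progression". *Proceedings of the National Academy of Sciences*, Vol. 32, pp. 331–332, 1946.

[4] D. Coppersmith and S. Winograd. "Matrix multiplication via arithmetic progressions". *Journal of Symbolic Computation*, Vol. 9, pp. 251–280, 1990.

[5] E. Croot, V. F. Lev, and P. P. Pach. "Progression-free sets in $\mathbb Z_4^n$ are exponentially small". *Annals of Mathematics*, Vol. 185, pp. 331–337, 2017.

[6] J. S. Ellenberg. "Sumsets as unions of sumsets of subsets". *Discrete Analysis*, 2017. arXiv:1612.01929.

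[7] J. S. Ellenberg and D. Gijswijt. "On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression". *Annals of Mathematics*, Vol. 185, pp. 339–343, 2017.

[8] J. Fox and L. M. Lovász. "A tight bound for Green's arithmetic triangle removal lemma in vector spaces". *Advances in Mathematics*, Vol. 321, 2017. arXiv:1606.01230.

[9] H. Fu and R. Kleinberg. "Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication". In *Proceedings of APPROX/RANDOM*, 2014. arXiv:1308.1643.

[10] R. Hildebrant, Q.-T. Le, D.-H. Ta, and H. T. Vu. "Towards better bounds for finding quasi-identifiers". arXiv:2211.13882, 2022.

[11] J. Kivinen and H. Mannila. "Approximate inference of functional dependencies from relations". *Theoretical Computer Science*, Vol. 149, pp. 129–149, 1995.

[12] R. Kleinberg. "A nearly tight upper bound on tri-colored sum-free sets in characteristic 2". arXiv:1605.08416, 2016.

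[13] R. Meshulam. "On the maximal rank in a subspace of matrices". *Quarterly Journal of Mathematics*, Vol. 36, pp. 225–229, 1985.

[14] F. Petrov. "Many zero divisors in a group ring imply bounds on progression-free subsets". arXiv:1606.03256, 2016.

[15] T. D. Tran. "Recovering the reduct family and the core from random samples: minimax rates and an unbounded separation". arXiv:2611.38610, 2026.
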